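# Optimal GFlowNet Flows: Universality and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Many flows are compatible with one GFlowNet reward, and Shen et al. (2023) asked which are best and how to learn them. We study what the best flow can achieve, measuring a flow by the cost of its forward policy. Consider binary strings filled in any order, and suppose that changing one symbol changes the reward by a factor of at most $\kappa$. For $\kappa\le7$, we convert *every* polynomial-time sampler of the target into a polynomial-cost Markov policy, with exponentially small added error. The policy uses no scratch symbols and revises nothing: it stores the sampler's seed in the pattern of unfilled positions. For every $\kappa\ge9$ we find the exact limit of black-box conversion. It is polynomial when the target's entropy rate is below $2h(1/(1+\kappa))$, where $h$ is binary entropy, and can be exponential above this rate. Finally, the best flows can be one-way. For every $\kappa>1$, there are black-box rewards with a small forward policy for which no small forward policy can be balanced by a small backward policy or guide.

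## 1. Introduction

A generative flow network (GFlowNet) builds an object $x$ by irreversible steps, and aims to produce it with probability $p^*(x)\propto R(x)$ (Bengio et al., 2021; 2023). Each decision depends only on the partial object built so far. A general sampler such as MCMC has more freedom, since it can keep private randomness and undo its work. If GFlowNets are to stand in for such samplers, we need to know what this restriction costs.

The cost depends on the flow. When many trajectories reach each $x$, the reward does not determine how probability is spread among them. Shen et al. (2023) argued that this choice governs how well a GFlowNet matches its target, and introduced guided trajectory balance to control it. They asked whether more trajectories per object can help, and how to learn optimal flows. Gritsaev et al. (2026) show experimentally that generation order changes the speed of training. The universality results of Brunswic (2026) show that balanced flows exist, but not that a small model can represent them.

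We ask how small the forward policy of the best flow can be. We give three answers.

1. **Universality.** On a broad class of rewards, the best flow is as efficient as the best sampler of any kind, up to polynomial factors (Theorems 1 and 2). The class is defined by smoothness and entropy alone.
2. **A sharp threshold.** A flow can remember only a certain number of bits per position. For binary strings and $\kappa\ge9$, we determine this number exactly in the black-box model (Theorem 3).
3. **One-way flows.** This memory is unavailable, in the worst case, to methods that must represent a backward policy or compute a guide from $x$. It is also unavailable in the autoregressive and prepend/append MDPs (Theorem 4 and Corollary 5).

The main text states and discusses the results. The appendix contains complete proofs.

## 2. Preliminaries

Objects are strings in $A^n$, where $A=\mathbb Z_q$ and $q\ge2$ is fixed. Logarithms are in base 2, $h$ is binary entropy, and TV is total variation distance.

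**MDPs.** In the *fill-in MDP* (Zhang et al., 2022), states are patterns $s\in(A\cup\{*\})^n$. The source is all blank, and an action writes one symbol in one blank position. We write $|s|$ for the number of written positions, and $s\sqsubseteq s'$ if $s'$ agrees with $s$ on them. In the *autoregressive MDP*, an action appends a symbol to a string. In the *prepend/append MDP*, it adds a symbol at either end.

**Policies and guides.** A forward policy $P_F(s'\mid s)$ induces a trajectory law $P_F(\tau)$ and a terminal law $p_F$. A *guide* $b(\tau\mid x)$ is a distribution on trajectories ending in $x$, not necessarily Markovian. The guided trajectory balance constraint of Shen et al. is

$$P_F(\tau)=p^*(x)\,b(\tau\mid x).\tag{1}$$

Trajectory balance (Malkin et al., 2022) takes $b$ to be generated by a backward policy. The MaxEnt objective makes that policy uniform.

**Soft rewards.** A positive reward is *$\delta$-soft* if $p^*(x_i\mid x_{-i})\ge\delta$ for all $x$ and $i$. For binary strings, this says exactly that changing one symbol changes $R$ by a factor of at most
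$$\kappa=(1-\delta)/\delta .$$

A target has *entropy rate at most $w$, with error $\eta$*, if some set of at most $2^{wn}$ strings has probability at least $1-\eta$. A *sampler with error $\eta$* is a map $G:\{0,1\}^m\to A^n$ whose output on a uniform seed is within $\eta$ of $p^*$ in TV. For example, $G$ may be a complete run of MCMC.

**The cost of a flow.** An *$(S,T)$-policy* is a fixed procedure that takes parameters $\theta\in\{0,1\}^S$ and a state, makes at most $T$ queries to $R$ and $G$, and returns action probabilities. It keeps no memory between states. The parameters may depend arbitrarily on $R$ and $G$, so they can be the result of any training method.

An *$(S,T)$-guide* takes $\theta$ and $x$, makes at most $T$ queries, and samples a trajectory ending in $x$. A backward policy with $T$ queries per step gives an $(S,nT)$-guide.

Our lower bounds allow unlimited computation between queries. Our upper bounds also use polynomially many arithmetic operations. They therefore give polynomial-size circuits when $R$ and $G$ are polynomial-size circuits.

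## 3. Flow Distribution as Memory

A partial string shows both its symbols and where they were written. The second kind of information disappears when the string is complete, so the reward does not constrain it directly.

**Remark 1.** *The freedom to distribute flow gives a Markov policy a private memory.*

The amount of memory we obtain per position is

$$C_q(\delta)=\min\Big\{h(\delta),\ \big(1-q\delta(1-\delta)\big)\log\big(1+\tfrac1q\big)\Big\}.$$

**Simulating latent-variable models.** A *$\delta$-soft latent-variable model* draws $\lambda$ uniformly from $\{0,1\}^m$. It then draws $X$ from a decoder $K_\lambda(x)=\prod_iK_\lambda(x_i\mid x_{<i})$ whose factors are all at least $\delta$. One *pass* computes these $n$ factors for a given $\lambda$ and $x$. We make no assumption about the cost of posterior inference.

**Theorem 1 (Flows simulate latent variables).** *Fix $q$, $0<\delta\le1/q$ and $\varepsilon>0$. Consider a $\delta$-soft latent-variable model with output law $p$, and any distribution $Q$ on $A^n$. There is a forward policy on the fill-in MDP with*

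$$\mathrm{TV}(p_F,p)\le\Pr\Big[K_\lambda(X)>2^{(C_q(\delta)-\varepsilon)n}Q(X)\Big]+2^{-\Omega(n)}.$$

*It has $O(mn)$ parameter bits. One evaluation uses $O(n)$ passes and $O(mn^2)$ other operations. The bound holds in expectation when the parameter bits are uniformly random. All constants depend only on $q,\delta,\varepsilon$.*

For $Q=p$, the variable $\log(K_\lambda(X)/Q(X))$ has mean $I(\lambda;X)$. What must fit in memory is therefore the information that the seed carries about the output. The seed itself may be much longer than $n$.

**Simulating arbitrary samplers.** Following any sampler by one Gibbs sweep gives a soft latent-variable model. This leads to our main result. Write $D=H(X)-\sum_iH(X_i\mid X_{-i})$ for the dual total correlation of $X\sim p^*$.

**Theorem 2 (Flows simulate samplers).** *Let $R$ be $\delta$-soft, and let $G$ be a sampler with error $\eta$. There is a forward policy on the fill-in MDP with $O(mn)$ parameter bits, using $O(n)$ calls to $G$, $O(n^2)$ calls to $R$ and $O(mn^2)$ other operations per state, in each of the following cases.*

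*(a) If $q=2$ and one symbol changes $R$ by a factor of at most $7$, it achieves $\mathrm{TV}(p_F,p^*)\le\eta+2^{-\Omega(n)}$. The same holds for every $q$ with some factor $\kappa_q>1$ in place of $7$.*

*(b) If $p^*$ has entropy rate at most $w$ with error $\eta$, for a fixed $w<h(\delta)+C_q(\delta)$, it achieves $\mathrm{TV}(p_F,p^*)\le3\eta+2^{-\Omega(n)}$.*

*(c) Without further assumptions, it achieves $\mathrm{TV}(p_F,p^*)\le2\eta+O((D+1)/n)$.*

The sampler is never asked for a marginal or a conditional sample. Those are the quantities that autoregressive and MaxEnt policies need, and they can be hard even when sampling is easy.

**Example (Ferromagnets).** Consider the zero-field Ising model on any $\Delta$-regular graph, with couplings $\beta/\Delta$ for a fixed $\beta>0$. It has $D=O(n\Delta^{-1/3})$, and part (c) gives a polynomial-cost policy with error $O(\Delta^{-1/3})$. This holds at every fixed temperature, including the critical and ordered regimes. See §A.3.

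**How the policy works.** It first writes uniformly random symbols at random positions. Softness lets the decoder absorb these symbols, whichever seed is used. Even given the final string, this initial pattern retains at least $h(\delta)$ bits of randomness per position, and the policy hashes it into a seed.

The policy then extends the pattern so that both the seed and the chosen output can be read from it. This step needs enough remaining blanks, which accounts for the second term in $C_q$. Finally it fills the blanks, erasing the seed.

**Relation to earlier work.** Lin et al. (2021) and Kim et al. (2025) exhibit hard conditionals in autoregressive and masked models. The closest work is that of Arnon et al. (2026). They remove $k$ bits of private state from a left-to-right sampler at a cost of about $2^k$, and characterize stateless insertion samplers through pseudoentropy. They also construct a pseudorandom generator that can be sampled using random insertion positions. The idea that generation order can replace private state thus already appears there. Under a cryptographic assumption, they give a samplable distribution over an exponentially large alphabet that insertion samplers cannot generate efficiently.

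Their insertion model differs from the fill-in MDP. Our contribution is a conversion for a whole class of unmodified targets. It carries linearly many bits of state at polynomial cost, and has a matching lower bound on the binary alphabet. The construction uses soft covering (Wyner, 1975; Cuff, 2013) and coding for write-once memories (Rivest and Shamir, 1982; Heegard, 1985).

## 4. The Capacity of a Flow

From now on $q=2$ and $0<\delta<1/2$. A *$(\delta,w)$-instance* consists of a $\delta$-soft reward with entropy rate at most $w$ and a sampler for it, both with error $2^{-\Omega(n)}$.

**Theorem 3 (No flow remembers more than $h(\delta)$ bits per position).** *Fix $2h(\delta)<w\le1$. There is $c>0$ such that, for every $(2^{cn},2^{cn})$-policy on the fill-in MDP, some $(\delta,w)$-instance satisfies*
$$\mathrm{TV}(p_F,p^*)\ge1-o(1)\quad\text{for every choice of parameters.}$$

**The threshold is sharp.** The first term of $C_2(\delta)$ increases with $\delta$, and the second decreases. At $\delta=1/10$ they equal $0.4689\ldots$ and $0.4796\ldots$. Hence $C_2(\delta)=h(\delta)$ for $\delta\le1/10$, that is, for $\kappa\ge9$. In this range Theorems 2(b) and 3 meet.

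**Remark 2.** *For $\delta\le1/10$, every $(\delta,w)$-instance has a polynomial-cost flow if $w<2h(\delta)$. If $w>2h(\delta)$, the worst-case cost is exponential.*

In particular, $2h(1/10)<1$, so Theorem 2(a) becomes false when $7$ is replaced by $9$.

The factor two has a simple interpretation. One copy of $h(\delta)$ is fresh noise that the policy can add locally. The other is the information it can remember.

## 5. Credit Assignment and One-Way Flows

The guides of Shen et al. assign credit by looking backward from a finished object. We now show that the flows above cannot always be obtained this way.

**Theorem 4 (Small guides cannot balance small policies).** *Fix $h(\delta)<w\le1$ and any of the three MDPs. There is $c>0$ such that, for every $(2^{cn},2^{cn})$-policy and $(2^{cn},2^{cn})$-guide, some $(\delta,w)$-instance has the following property. For every choice of parameters, the two sides of (1) are at total variation distance $1-o(1)$.*

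Every $\delta$-soft target has entropy at least $nh(\delta)$, so this obstruction begins immediately above the smallest possible entropy rate. It covers uniform and learned backward policies, and guides computed from a replay buffer stored in $\theta$. It also covers models of edge flows, which determine a backward policy by normalization.

Taking $1/8\le\delta<1/2$, Theorem 2(a) applies to these same instances.

**Remark 3.** *A reward can have a small, accurate forward policy although every accurate solution of trajectory balance or guided trajectory balance has exponential cost. This happens for $\kappa$ arbitrarily close to $1$.*

**More trajectories are not enough.** The prepend/append MDP has exponentially many trajectories per string, but only polynomially many states below each string.

**Corollary 5.** *In the autoregressive and prepend/append MDPs, the conclusion of Theorem 3 holds for every $h(\delta)<w\le1$.*

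*Proof.* Given $x$, evaluate $P_F$ on its $O(n^2)$ substrings. Dynamic programming then samples $b(\tau\mid x)=P_F(\tau\mid x)$, with an arbitrary choice if $p_F(x)=0$. For this guide, the distance between the two sides of (1) equals $\mathrm{TV}(p_F,p^*)$. Apply Theorem 4 and decrease $c$. ∎

## 6. Discussion

The choice of flow can let a Markov policy match an arbitrary sampler, and for $\kappa\ge9$ we have located the entropy rate at which this stops being possible.

The results also bear on how such flows could be learned. Like guided trajectory balance, our construction starts from a non-Markovian trajectory distribution and passes to a Markov policy. However, its trajectories are generated forward, together with the seed. The policy maximizes their expected log-likelihood, an objective that needs no backward policy. We do not show that gradient descent finds it.

Several limits remain. The policy calls the sampler, so the theorems concern what GFlowNets can represent and give no speedup. The constants become very large near capacity. The lower bounds hold in the query model and are not circuit lower bounds for explicit rewards. Finally, the bounds do not meet for all $\kappa<9$. The largest factor that can replace $7$ in Theorem 2(a) lies between $7$ and $8.09$, where the upper value comes from $2h(\delta)=1$. Its exact value is open.

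## References

- Arnon, G., Bogdanov, A., Lou, P., Malavolta, G., Rosen, A., and Taschin, L. Limitations on autoregressive token generation via sequential sampling. arXiv:2610.14615, 2026.
- Austin, T. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 2020.
- Bengio, E., Jain, M., Korablyov, M., Precup, D., and Bengio, Y. Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*, 2021.
- Bengio, Y., Lahlou, S., Deleu, T., Hu, E. J., Tiwari, M., and Bengio, E. GFlowNet foundations. *JMLR*, 2023.
- Brunswic, L. Universality and convergence of generative flows. arXiv:2610.05490, 2026.
- Chung, K.-M., Guo, S., Liu, Q., and Qian, L. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.
- Cuff, P. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.
- Gritsaev, T., Katasonov, E., Sadrtdinov, I., Whitammer, E. S., and Vetrov, D. On the generation order in GFlowNets. arXiv:2610.41648, 2026.
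- Heegard, C. On the capacity of permanent memory. *IEEE Trans. Inf. Theory*, 1985.
- Kim, J., Shah, K., Kontonis, V., Kakade, S., and Chen, S. Train for the worst, plan for the best: Understanding token ordering in masked diffusions. *ICML*, 2025.
- Lin, C.-C., Jaech, A., Li, X., Gormley, M. R., and Eisner, J. Limitations of autoregressive models and their alternatives. *NAACL*, 2021.
- Malkin, N., Jain, M., Bengio, E., Sun, C., and Bengio, Y. Trajectory balance: Improved credit assignment in GFlowNets. *NeurIPS*, 2022.
- Randall, D. and Wilson, D. Sampling spin configurations of an Ising system. *SODA*, 1999.
- Rivest, R. L. and Shamir, A. How to reuse a "write-once" memory. *Information and Control*, 1982.
- Shen, M. W., Bengio, E., Hajiramezanali, E., Loukas, A., Cho, K., and Biancalani, T. Towards understanding and improving GFlowNet training. *ICML*, 2023.
- Wyner, A. D. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
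- Yao, A. C.-C. Coherent functions and program checkers. *STOC*, 1990.
- Zhang, D., Malkin, N., Liu, Z., Volokhova, A., Courville, A., and Bengio, Y. Generative flow networks for discrete probabilistic modeling. *ICML*, 2022.

## A. Appendix: Proofs

Throughout, $n$ is sufficiently large. In §A.1–A.3, write $C=C_q(\delta)$. We may assume $0<\varepsilon<C$, since decreasing $\varepsilon$ strengthens Theorem 1.

### A.1 Properties

**Property 1 (Markov projection; see Bengio et al., 2023).** *Suppose a random trajectory visits $s$ with probability $F(s)$ and uses $s\to s'$ with probability $F(s\to s')$. Then the policy $P_F(s'\mid s)=F(s\to s')/F(s)$, defined arbitrarily where $F(s)=0$, also visits each $s$ with probability $F(s)$.*

*Proof.* Induct on $|s|$, using $F(s')=\sum_sF(s\to s')$. ∎

Let $\alpha=\delta(1-\delta)$. Let $\pi$ give probability $\alpha$ to each symbol of $A$, and probability $1-q\alpha>0$ to $*$. A *soft source* is a law $K$ on strings with all $K(x_i\mid x_{<i})\ge\delta$.

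**Property 2 (Writing before the source is known).** *Let $K$ be a soft source, and draw a pattern $\sigma$ with independent entries from $\pi$. Draw $X$ from left to right. If $\sigma_i\ne*$, put $X_i=\sigma_i$. Otherwise choose $X_i=a$ with probability*
$$\frac{K(a\mid X_{<i})-\alpha}{1-q\alpha}.$$
*Then $X\sim K$. Given $X=x$, the positions of $\sigma$ are written independently, with probabilities $r_i=\alpha/K(x_i\mid x_{<i})\in[\delta,1-\delta]$.*

*Proof.* For $\sigma\sqsubseteq x$, the joint probability of $(\sigma,x)$ is a product over positions. Its $i$th factor is $\alpha=K(x_i\mid x_{<i})r_i$ if $\sigma_i=x_i$, and $K(x_i\mid x_{<i})(1-r_i)$ if $\sigma_i=*$. The bounds on $r_i$ follow from $\delta\le K(x_i\mid x_{<i})\le1-\delta$. ∎

**Lemma 6 (A block code).** *For all large $\ell$, put $k=\lfloor(C-\varepsilon/4)\ell\rfloor$ and $M=\{0,1\}^k\cup\{\bot\}$. There are maps $\mathrm{msg}$, $\mathrm{enc}$ and $\mathrm{dec}$ on patterns of length $\ell$, with $\mathrm{msg}$ taking values in $M$, such that:*

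*(i) Whenever $\sigma\sqsubseteq x\in A^\ell$,*
$$\sigma\sqsubseteq\mathrm{enc}(\sigma,x)\sqsubseteq x,\qquad\mathrm{dec}(\mathrm{enc}(\sigma,x))=(x,\mathrm{msg}(\sigma)).$$

*(ii) For every soft source on $A^\ell$, the coupling in Property 2 satisfies*
$$H(\mathrm{msg}(\sigma)\mid X)\ge(C-\varepsilon/2)\ell.$$

*Proof.* Asymptotic notation in this proof refers to $\ell\to\infty$. Call a pattern *roomy* if its number $v$ of blanks satisfies $(1+1/q)^v\ge2^{(C-\varepsilon/8)\ell}$. Since $C\le(1-q\alpha)\log(1+1/q)$, a pattern drawn from $\pi^{\otimes\ell}$ is roomy with probability $1-o(1)$.

*The decoder.* A full pattern $x$ decodes to $(x,\bot)$. Independently for every other pattern, let $\mathrm{dec}$ return a uniform completion and an independent uniform element of $\{0,1\}^k$.

Fix a roomy $\sigma$ with $v$ blanks, a completion $x$, and $j\in\{0,1\}^k$. There are $\binom vt$ patterns between $\sigma$ and $x$ with $t\ge1$ blanks. Each decodes to $(x,j)$ with probability $q^{-t}2^{-k}$. The probability that none does is at most
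$$\exp\!\big(-((1+1/q)^v-1)2^{-k}\big)\le\exp(1-2^{\varepsilon\ell/8}).$$
There are $2^{O(\ell)}$ triples $(\sigma,x,j)$, so some decoder serves all of them. Fix it.

*The message.* Let $\mu_{x,r}$ be the law of the pattern that shows each $x_i$ independently with probability $r_i$. First take $r\in\{\delta,1-\delta\}^\ell$. Call a pattern *light* if its $\mu_{x,r}$-probability is at most $2^{-(C-\varepsilon/8)\ell}$.

The variable $-\log\mu_{x,r}(\sigma)$ is a sum of $\ell$ independent terms of mean $h(\delta)\ge C$, and its law does not depend on $x$ or $r$. Hence light patterns have mass $1-o(1)$, uniformly in $x$ and $r$.

Choose a uniformly random map $f$ from patterns to $\{0,1\}^k$. The light mass sent to a given $j$ has mean at most $2^{-k}$. It is a sum of independent terms bounded by $2^{-k-\varepsilon\ell/8}$. By Chernoff's bound, it exceeds $2^{1-k}$ with probability at most $\exp(-2^{\varepsilon\ell/8}/3)$. A union bound gives one $f$ for which this never happens, for any $x,r,j$.

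Conditioning on lightness now gives
$$H_{\mu_{x,r}}(f(\sigma))\ge(1-o(1))(k-2).$$
Every $\mu_{x,r}$ with $r\in[\delta,1-\delta]^\ell$ is a mixture of these extreme laws, so it satisfies the same bound by concavity. Property 2 gives $H(f(\sigma)\mid X)\ge k-o(\ell)$ for every soft source.

*The encoder.* For roomy $\sigma$, put $\mathrm{msg}(\sigma)=f(\sigma)$, and let $\mathrm{enc}(\sigma,x)$ be a pattern between $\sigma$ and $x$ that decodes to $(x,f(\sigma))$. For other $\sigma$, put $\mathrm{msg}(\sigma)=\bot$ and $\mathrm{enc}(\sigma,x)=x$. This gives (i).

Also, $H(f(\sigma)\mid\mathrm{msg}(\sigma))\le k\Pr[\sigma\text{ is not roomy}]=o(\ell)$. Hence $H(\mathrm{msg}(\sigma)\mid X)\ge k-o(\ell)$, which gives (ii). ∎

### A.2 Proof of Theorem 1

Fix a constant $\ell$ for which Lemma 6 holds. Divide the positions into $B$ blocks of length $\ell$, followed by a *tail* of length between $q^2\ell$ and $q^2\ell+\ell$. In this subsection, subscripts $a$ and $b$ refer to blocks.

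Represent $J\in M^B$ injectively by $B(k+1)$ bits. Let $g:M^B\to\{0,1\}^m$ be a uniformly random affine map of these bits over $\mathbb F_2$. Its values are uniform and pairwise independent. Its $O(mn)$ coefficients are the policy's parameters.

**A non-Markovian process.** Draw $\sigma\sim\pi^{\otimes B\ell}$, and put $J_b=\mathrm{msg}(\sigma_b)$ and $\lambda=g(J)$. Draw the blocks of $x$ as in Property 2 with source $K_\lambda$. Draw the tail directly from $K_\lambda$, given the blocks. Then write $x$ in four stages, each from left to right.

1. Write the symbols of $\sigma$.
2. For $b=1,\dots,B$, extend $\sigma_b$ to $\mathrm{enc}(\sigma_b,x_b)$.
3. Write the tail, except for $\ell$ positions chosen as follows. Let $\chi=\sum_bx_b\in\mathbb Z_q^\ell$. Label the first $q^2\ell$ tail positions by $(i,j,t)\in[\ell]\times\mathbb Z_q\times\mathbb Z_q$. For each $i$, leave blank the position
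$$\Big(i,\ \chi_i,\ \sum_{t\in\mathbb Z_q}x_{(i,\chi_i,t)}\Big).$$
4. Write all remaining symbols.

Each blank left in stage 3 records one coordinate of $\chi$. It also determines its own missing symbol, since its third label is the sum of its group of $q$ symbols. This is the familiar modular hat-guessing trick.

Let $P_F$ be the Markov projection of this process. By Property 1, its terminal law is the law $p_g$ of $x$. We show that $P_F$ is cheap to evaluate and that $p_g$ is close to $p$.

**Evaluating the policy in stage 4.** An edge of the process belongs to stage 4 exactly when its source has at most $\ell$ blanks in the tail. At such a state, the next action is determined.

If all blocks are full, the first tail blank determines its own symbol. Otherwise all $\ell$ tail blanks remain, and they reveal $\chi$. Let $b$ be the first incomplete block. Earlier blocks of $x$ are visible, and later blocks are recovered by $\mathrm{dec}$. Subtracting them from $\chi$ gives $x_b$, and hence the next symbol.

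**Evaluating the policy in stages 1–3.** At every other state $s$, we compute all outgoing edge probabilities and normalize them.

Let $\omega_{\lambda,b}(\sigma_b,x_b\mid x_{<b})$ be the joint law in Property 2 for block $b$, with source $K_\lambda(\cdot\mid x_{<b})$. For a block $a$ that has finished stage 2, read $(x_a,J_a)=\mathrm{dec}(s_a)$ and put
$$\Gamma_a(\lambda)=\sum_{\sigma_a\sqsubseteq x_a:\ \mathrm{enc}(\sigma_a,x_a)=s_a}\omega_{\lambda,a}(\sigma_a,x_a\mid x_{<a}).$$
By Lemma 6(i), every $\sigma_a$ in this sum has message $J_a$. So $\lambda$ does not vary within the sum.

Suppose $s\to s'$ writes position $i$ in block $b$. Its probability is the sum of two contributions.

- The stage 1 contribution is $\prod_{j\le i}\pi(s'_j)$, a product over positions, if everything after position $i$ is blank. Otherwise it is zero.
- The stage 2 contribution is zero unless the tail is blank. In that case it is
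$$\sum_{(\sigma_b,x_b)}\ \Big(\prod_{a<b}\Gamma_a(\lambda)\Big)\ \omega_{\lambda,b}(\sigma_b,x_b\mid x_{<b})\ \prod_{a>b}\pi^{\otimes\ell}(s_a).$$
The sum is over pairs whose extension from $\sigma_b$ to $\mathrm{enc}(\sigma_b,x_b)$ uses the step $s_b\to s'_b$. In each term $\lambda=g(J)$, where $J_a$ comes from $\mathrm{dec}(s_a)$ for $a<b$, $J_b=\mathrm{msg}(\sigma_b)$, and $J_a=\mathrm{msg}(s_a)$ for $a>b$. The later symbols of $x$ have been summed out.

If the edge writes in the tail, it can only belong to stage 3. Decode all blocks to obtain $x_{\le B}$ and $\lambda$. The edge probability is $\prod_a\Gamma_a(\lambda)$ times the total $K_\lambda(\cdot\mid x_{\le B})$-probability of the tails whose stage 3 uses this edge.

There are $O(n)$ outgoing edges, each with a constant number of terms. A term needs one evaluation of $g$, one pass, and $O(n)$ further operations. This gives the stated cost.

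**Accuracy.** For a *fixed* $\lambda$, let $P_\lambda(J,x)$ be the joint law of the messages and the output when the process uses $K_\lambda$ regardless of $J$. Then
$$\sum_JP_\lambda(J,x)=K_\lambda(x),\qquad p_g(x)=\sum_JP_{g(J)}(J,x),\qquad\mathbb E_g\,p_g=p.$$

By Property 2, $P_\lambda(J\mid x)=\prod_bP_\lambda(J_b\mid x_{\le b})$. The variables $L_b=-\log P_\lambda(J_b\mid X_{\le b})$ lie in $[0,\ell\log(1/\delta)]$, because every possible block pattern has conditional probability at least $\delta^\ell$. By Lemma 6(ii), the mean of $L_b$ given the earlier blocks is at least $(C-\varepsilon/2)\ell$. Since $B\ell=n-O(1)$, Azuma's inequality gives, uniformly in $\lambda$,
$$P_\lambda\big[P_\lambda(J\mid X)>2^{-(C-3\varepsilon/4)n}\big]\le2^{-\Omega(n)}.$$

Call $(\lambda,J,x)$ *good* if $P_\lambda(J,x)\le2^{-\varepsilon n/4}Q(x)$. For uniform $\lambda$ and $(J,X)\sim P_\lambda$, the probability $\xi$ of a bad triple therefore satisfies
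$$\xi\le\Pr\big[K_\lambda(X)>2^{(C-\varepsilon)n}Q(X)\big]+2^{-\Omega(n)}.$$

We finish with the second-moment argument for soft covering. Split the sum defining $p_g$ into $p_g^{\rm good}+p_g^{\rm bad}$. Pairwise independence gives
$$\mathrm{Var}_g\,p_g^{\rm good}(x)\le\sum_J\mathbb E_\lambda\big[P_\lambda(J,x)^2\mathbf 1_{\rm good}\big]\le2^{-\varepsilon n/4}Q(x)p(x).$$
By Cauchy–Schwarz,
$$\mathbb E_g\big\|p_g^{\rm good}-\mathbb Ep_g^{\rm good}\big\|_1\le2^{-\varepsilon n/8}\sum_x\sqrt{Q(x)p(x)}\le2^{-\varepsilon n/8}.$$
The bad part has expected mass $\xi$, so its expected $\ell_1$ deviation from its mean is at most $2\xi$. Hence $\mathbb E_g\mathrm{TV}(p_g,p)\le\xi+2^{-\varepsilon n/8}$. ∎

### A.3 Proof of Theorem 2 and the example

Given $\lambda$, let $y=G(\lambda)$ and define
$$K_\lambda(x_i\mid x_{<i})=\frac{R(x_{<i},x_i,y_{>i})}{\sum_{a\in A}R(x_{<i},a,y_{>i})}.$$
This decoder is $\delta$-soft. A pass uses one call to $G$ and $qn$ calls to $R$. Each single-site update preserves $p^*$, so the output law satisfies $\mathrm{TV}(p,p^*)\le\eta$. It remains to choose $Q$ in Theorem 1.

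**Part (b).** Let $Q$ be uniform on a set of at most $2^{wn}$ strings with $p^*$-mass at least $1-\eta$. Then $X$ lies in this set with probability at least $1-2\eta$.

Each conditional of the decoder has entropy at least $h(\delta)$, and its negative log-probabilities are at most $\log(1/\delta)$. By Azuma's inequality, $K_\lambda(X)\le2^{-(h(\delta)-\varepsilon)n}$ except with probability $2^{-\Omega(n)}$.

Choose $2\varepsilon\le h(\delta)+C-w$. When both events hold, $K_\lambda(X)/Q(X)\le2^{(C-\varepsilon)n}$. The total error is at most $3\eta+2^{-\Omega(n)}$.

**Part (a).** For $q=2$, take $\delta=1/8$ and $w=1$. We have
$$h(1/8)=0.54356\ldots,\qquad C_2(1/8)=\tfrac{25}{32}\log\tfrac32=0.45700\ldots,$$
and their sum exceeds $1$. Apply the preceding argument with $Q$ uniform on all strings. The term $2\eta$ disappears.

For general $q$, choose $1<\kappa_q<2$ with $\log\kappa_q<C_q(1/(2q))$. The reward is then $1/(2q)$-soft, and every conditional is at most $\kappa_q/q$. For uniform $Q$, we have $K_\lambda(x)/Q(x)\le\kappa_q^n$ everywhere, which suffices.

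**Part (c).** Take $Q=p^*$ and $\varepsilon=C/2$. First suppose $y\sim p^*$ exactly. Write $K_y$ for the sweep from $y$, and put $\iota=\log(K_y(X)/p^*(X))$.

Each intermediate string $(X_{\le i},y_{>i})$ has law $p^*$, so $\mathbb E\iota=D$. Also $\Pr[\iota<-t]\le2^{-t}$, so $\mathbb E\max(\iota,0)\le D+2$. Markov's inequality gives
$$\Pr[\iota>Cn/2]\le\frac{2(D+2)}{Cn}.$$
Drawing $y$ from $G$ changes this probability by at most $\eta$. Theorem 1 gives the claim. ∎

**The example.** Use spins $\pm1$, and let $\phi_i=(\beta/\Delta)\sum_{j\sim i}X_j$. Then $p^*(X_i\mid X_{-i})=1/(1+e^{-2X_i\phi_i})$. Since $|\phi_i|\le\beta$, the reward is soft with $\delta=1/(1+e^{2\beta})$.

We bound $D$ by a standard subsampling argument; see Austin (2020) for the link between $D$ and mixtures of product measures. Let $I$ contain each vertex independently with probability $u$. Put
$$\hat\phi_i=\frac{\beta}{u\Delta}\sum_{j\sim i,\ j\in I}X_j,\qquad\text{so that}\qquad\mathbb E|\hat\phi_i-\phi_i|\le\frac\beta{\sqrt{u\Delta}}.$$
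Entropy is at most cross-entropy, and logistic loss is Lipschitz in the field. Therefore
$$H(X)\le un+\sum_iH(X_i\mid I,X_I)\le un+\sum_iH(X_i\mid X_{-i})+O\big(n/\sqrt{u\Delta}\big).$$
Taking $u=\Delta^{-1/3}$ gives $D=O(n\Delta^{-1/3})$.

Randall and Wilson (1999) sample the zero-field ferromagnetic Ising model on any graph, at any temperature, to error $\eta$ in time polynomial in $n$ and $1/\eta$. Apply part (c) with $\eta=1/n$.

### A.4 The hard instances

Fix $\rho>0$ with $\rho+h(\delta)<w$, and let $N=2^{\lfloor\rho n\rfloor}$. Choose $d\in(\delta,1/2)$ such that
$$h(d)<1-\rho<h(\delta)+(d-\delta)\log\kappa.\tag{2}$$
Such a $d$ exists. The right side is the tangent to the strictly concave function $h$ at $\delta$, so any $d$ slightly below the solution of $h(d)=1-\rho$ works. Fix a small $\gamma>0$ with $\delta+\gamma<d$ and $\rho+h(\delta+\gamma)\le w$.

Draw independent uniform codewords $y_1,\dots,y_N\in\{0,1\}^n$. With $\mathrm{dist}$ denoting Hamming distance, define
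$$R(x)=\kappa^{-\min\{dn,\ \min_z\mathrm{dist}(x,y_z)\}},\qquad G(z,e)=y_z\oplus e.$$
Here $z$ is uniform and $e$ has independent Bernoulli$(\delta)$ entries. Generating each entry from $n$ fair bits adds error at most $n2^{-n}$, which we absorb below. The reward is $\delta$-soft.

The *ball* of $x$ consists of the strings at distance less than $dn$ from it. It has at most $2^{h(d)n}$ elements. Let $\mathcal U$ be the set of $x$ whose ball contains $y_z$ for exactly one index $z=z(x)$, and for which $|\mathrm{dist}(x,y_{z(x)})-\delta n|\le\gamma n$.

**Lemma 7 (The instance is valid).** *With probability $1-o(1)$, the pair $(R,G)$ is a $(\delta,w)$-instance, no ball contains codewords of more than $n$ indices, and $p^*(\mathcal U)\ge1-2^{-\Omega(n)}$. Moreover,*
$$p^*(x)\le\frac{2\kappa^{\gamma n}}{N2^{h(\delta)n}}\quad(x\in\mathcal U),\qquad p^*\{x\in\mathcal U:z(x)=z\}\le\frac2N\quad(z\in[N]).\tag{3}$$

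*Proof.* Let $\mathcal G$ be the event that the sampler's output $x$ lies in $\mathcal U$ and $z(x)$ is the index it drew. Averaged over codebooks, its complement has probability at most
$$2e^{-2\gamma^2n}+N2^{(h(d)-1)n}=2^{-\Omega(n)}.$$
By Markov's inequality, $\Pr[\mathcal G]\ge1-2^{-\Omega(n)}$ for all but an $o(1)$ fraction of codebooks.

Put $Z_0=N(1-\delta)^{-n}$. For $x\in\mathcal U$, we have $\Pr[\mathcal G,\text{ output }x]=R(x)/Z_0$. Hence
$$Z_0\Pr[\mathcal G]\le\sum_xR(x)\le\sum_{z,x}\kappa^{-\mathrm{dist}(x,y_z)}+2^n\kappa^{-dn}\le Z_0(1+2^{-\Omega(n)}),$$
where the last step uses (2).

Thus $p^*$ and the sampler's law share mass $1-2^{-\Omega(n)}$ on $\mathcal U$. Also $p^*(x)\le2R(x)/Z_0$, which gives (3). Since $|\mathcal U|\le N2^{h(\delta+\gamma)n}\le2^{wn}$, the entropy rate is at most $w$.

Finally, some ball contains more than $n$ indices with probability at most $2^n(N2^{(h(d)-1)n})^n=o(1)$. ∎

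**Lucky runs.** A query to $G$ at $(z,e)$ *opens* $z$. A query to $R$ at $x$ *hits* every index whose codeword lies in the ball of $x$. A *run* samples a trajectory from the policy, then makes one additional query to $R$ at its endpoint.

Given an exceptional set $E\subseteq[N]$, call an index *fresh* if it lies outside $E$ and has not yet been opened or hit in the run. The run is *lucky* if either of the following occurs.

- **(L1)** A query to $R$ hits a fresh index.
- **(L2)** In the fill-in MDP, the policy opens a fresh $z$ at a state $s$, and $y_z$ disagrees with $s$ on fewer than $|s|/2-\gamma n$ written positions.

The next lemma shows that parameters can supply luck for only a few indices. It uses the multi-instance method for algorithms with advice; see Chung et al. (2020).

**Lemma 8 (Luck is rare).** *There is $c_0>0$ such that the following holds for every $(S,T)$-policy with $S,T\le2^{c_0n}$. With probability $1-o(1)$ over the codebook, every $\theta$ has an exceptional set $E$ of size at most $(S+1)n(nT+1)$ for which a run is lucky with probability at most $1/n$.*

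*Proof.* Fix $\theta$, and perform $S+1$ runs with independent coins on one random codebook. For each run, take the exceptional set to be all indices opened or hit in earlier runs. After every query, reveal the opened codeword, or the indices and values of all codewords hit. This determines the answer to the query.

Given what has been revealed, the fresh codewords are independent and uniform outside the queried balls. For small $c_0$, these balls cover at most half of $\{0,1\}^n$. By a union bound for (L1) and Hoeffding's inequality for (L2), each query makes its run lucky with conditional probability at most
$$\zeta=2\max\{N2^{(h(d)-1)n},\,e^{-2\gamma^2n}\}=2^{-\Omega(n)}.$$
So all runs are lucky with probability at most $((nT+1)\zeta)^{S+1}$.

Call a codebook *bad for $\theta$* if every ball contains at most $n$ indices but no exceptional set of the stated size works. On such a codebook, all the exceptional sets used above have the allowed size. All runs are therefore lucky with probability at least $n^{-(S+1)}$. It follows that
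$$\Pr[\text{bad for }\theta]\le\big(n(nT+1)\zeta\big)^{S+1}.$$
For small $c_0$, the sum over the $2^S$ parameter strings is $o(1)$. Lemma 7 handles codebooks with an overfull ball. ∎

### A.5 Proof of Theorem 3

Choose $h(\delta)<\rho<w-h(\delta)$, and take $\gamma$ small enough that $5\gamma\log\kappa<\rho-h(\delta)$. Let $S,T\le2^{cn}$, with $c$ sufficiently small. Fix a codebook satisfying Lemmas 7 and 8, any $\theta$, and its exceptional set $E$.

Let $V$ be the set of $x$ for which there are a state $s\sqsubseteq x$ and an index $z$ opened by the policy at $s$ such that:

- $\mathrm{dist}(x,y_z)\le(\delta+\gamma)n$; and
- $y_z$ disagrees with $s$ on at least $|s|/2-\gamma n$ written positions.

We first bound $|V|$. Put $t=\kappa^{-2}<1$. A pair $(s,z)$ satisfying the second condition contributes at most
$$t^{-(\delta+\gamma)n}\sum_{x\sqsupseteq s}t^{\mathrm{dist}(x,y_z)}\le t^{-(\delta+2\gamma)n}\,t^{|s|/2}(1+t)^{n-|s|}$$
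strings. Each state opens at most $T$ indices, and
$$\sum_st^{|s|/2}(1+t)^{n-|s|}=(2\sqrt t+1+t)^n=(1+1/\kappa)^{2n}.$$
Using $2^{h(\delta)}=\kappa^\delta(1+1/\kappa)$, we obtain
$$|V|\le T\kappa^{4\gamma n}\,2^{2h(\delta)n}.$$

By (3), $p^*(V\cap\mathcal U)\le2T\kappa^{5\gamma n}2^{h(\delta)n}/N=o(1)$. The strings in $\mathcal U$ with $z(x)\in E$ have mass at most $2|E|/N=o(1)$. Thus
$$\mathcal D=\{x\in\mathcal U\setminus V:z(x)\notin E\}$$
has $p^*(\mathcal D)=1-o(1)$.

Every run ending at some $x\in\mathcal D$ is lucky. Its final query hits $z(x)$, so there is a first query that opens or hits this index, and the index is fresh at that time. If the query hits it, (L1) holds. If the query opens it at a state $s\sqsubseteq x$, then $x\notin V$ forces (L2). Hence $p_F(\mathcal D)\le1/n$. ∎

### A.6 Proof of Theorem 4

Choose any $0<\rho<w-h(\delta)$, and let $S,T\le2^{cn}$ with $c$ sufficiently small.

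Consider the following challenge. Draw $x=G(z,e)$, sample a trajectory from the guide at $x$, and evaluate the forward policy along that trajectory. The challenge *succeeds* if one of these queries opens $z$. It uses at most $T'=(n+1)T$ queries.

We claim that, with probability $1-o(1)$ over the codebook, every $\theta$ succeeds with probability at most $1/n$. This is a form of the classical bound on inverting a permutation with advice (Yao, 1990), and we include the argument.

Write $y_z=\tilde y_{\varphi(z)}$, where the $\tilde y_i$ are independent uniform strings and $\varphi$ is an independent uniform permutation of $[N]$. Condition on $\tilde y$, which determines $R$. A challenge can be generated by drawing a uniform $i$ and putting $x=\tilde y_i\oplus e$. Success requires querying $\varphi$ at $\varphi^{-1}(i)$.

Fix $\theta$ and run $L=S+1$ independent challenges. At most $LT'$ values of $\varphi$ are ever revealed. Given the past, a challenge therefore succeeds with probability at most
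$$\frac{LT'}N+\frac{T'}{N-LT'}\le\frac{3LT'}N.$$
Let $u_\theta$ be the success probability given $\tilde y$ and $\varphi$. We have shown that $\mathbb E u_\theta^L\le(3LT'/N)^L$. Markov's inequality and a union bound give
$$\Pr[\exists\theta:u_\theta>1/n]\le2^S(3nLT'/N)^L=o(1),$$
which proves the claim.

Fix a codebook satisfying this claim, Lemmas 7 and 8, and the bound on $\Pr[\mathcal G]$ from the proof of Lemma 7. Fix any $\theta$ and its exceptional set $E$. Let $\mathcal E$ be the set of trajectories that end at some $x\in\mathcal U$ with $z(x)\notin E$, and along which the forward policy never opens $z(x)$.

A forward run in $\mathcal E$ satisfies (L1), so $P_F(\mathcal E)\le1/n$.

Now draw $x\sim p^*$ and $\tau\sim b(\cdot\mid x)$. By Lemma 7, $x\in\mathcal U$ and $z(x)\notin E$ with probability $1-o(1)$. Up to error $o(1)$, we may take $x$ from the sampler, with $z(x)$ equal to the index drawn. The claim then shows that the policy opens $z(x)$ along $\tau$ with probability $o(1)$.

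Thus the right side of (1) gives $\mathcal E$ probability $1-o(1)$, while the left side gives it probability at most $1/n$. ∎
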